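# The Approximation Threshold for Minimal Lorenz and Pareto Coverings in Multiobjective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how few randomized policies are needed to represent, within a prescribed tolerance $\varepsilon$, all Lorenz-optimal or all Pareto-optimal tradeoffs of a Multiobjective Markov Decision Process (MOMDP). For two objectives, a smallest such covering can be computed in polynomial time. Perny, Weng, Goldsmith and Hanna left the case of $n\ge3$ objectives open. We show that, for fixed $n$ and fixed small $\varepsilon$, the best approximation ratio achievable in polynomial time is $(\frac12+o(1))n$ unless P = NP. The ratio $\lfloor n/2\rfloor+1$ is achievable without any increase of the tolerance, whereas $n/2-O(n^{4/5})$ is NP-hard. With three objectives, it is already NP-hard to decide whether three policies suffice. In time polynomial in $1/\varepsilon$ as well, we obtain ratio $2+\delta$ for three objectives and $O(\log\log(1/\varepsilon))$ for every fixed $n$.

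## 1 INTRODUCTION

When a plan is evaluated by several agents or criteria, there is usually no single best policy. A planner must then offer a sample of tradeoffs: Pareto-optimal ones in general, and Lorenz-optimal ones when fairness matters. The sample should represent every tradeoff within a tolerance $\varepsilon$. It should also be small, because someone has to examine it.

For a fixed number of objectives, such $\varepsilon$-coverings can be computed in polynomial time [1, 2, 3], and their worst-case size for convex sets is studied in [4]. A given instance, however, may need far fewer policies than the worst case. For biobjective MDPs, Perny et al. [1] compute a covering of minimal cardinality by a greedy sweep based on [5]. They conclude by asking for procedures that handle more than two objectives.

Earlier work on this question concerns other models. For an explicitly listed finite set, the three-objective problem is NP-hard [6]. This does not settle the case of MOMDPs, where mixtures of policies are feasible and must themselves be covered. With approximate optimization routines only, no generic algorithm attains a constant ratio for three objectives [7, 8]. The known positive results for implicitly given sets therefore weaken the guarantee. They return an $\varepsilon'$-covering with $\varepsilon'>\varepsilon$. Its size is within a constant factor of the smallest $\varepsilon$-covering for $n=3$, and within a factor $O(n\log \mathrm{OPT})$ in general [5, 7].

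Here we keep the tolerance unchanged. Let OPT denote the minimal cardinality of an $\varepsilon$-covering. Both theorems below hold for Lorenz coverings and for Pareto coverings.

**Theorem 1** *Fix $n\ge3$. Given an MOMDP and $\varepsilon\in(0,1]$, one can deterministically compute an $\varepsilon$-covering of size at most:*

*(a) $(\lfloor n/2\rfloor+1)\,\mathrm{OPT}$, in polynomial time for each fixed $\varepsilon$;*

*(b) $(2+\delta)\,\mathrm{OPT}$ if $n=3$, for any fixed $\delta>0$, in time polynomial in the input size and $1/\varepsilon$;*

*(c) $O(\log\log(4/\varepsilon))\,\mathrm{OPT}$, in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 2** *There is an absolute constant $C$ with the following property. For every fixed $n\ge3$, rational $\varepsilon\in(0,1/10]$ and rational discount factor in $(0,1)$, it is NP-hard to approximate OPT within any factor smaller than*
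$$\max\{4/3,\ n/2-Cn^{4/5}\}.$$
*For $n=3$, it is NP-hard to decide whether $\mathrm{OPT}\le3$.*

Hence, unless P = NP, no polynomial exact procedure exists beyond two objectives, and the ratio of Theorem 1(a) is asymptotically optimal, including its leading constant.

Section 2 puts the problem in geometric form. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDP

An MOMDP has finitely many states and actions, a discount factor $\gamma\in(0,1)$, an initial distribution, and rewards in $\mathbb R_+^n$. All data, including $\varepsilon$, are rational. The *value vector* of a policy is its expected discounted total reward. The set $Z$ of value vectors of randomized policies is a linear image of the polytope of occupation measures.

Vector inequalities are componentwise, and $y>x$ means strict inequality in every component. We write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$. The *Lorenz vector* $L(v)$ has as its $k$th component the sum of the $k$ smallest components of $v$. Put $\varphi=L$ for Lorenz coverings and $\varphi=\mathrm{id}$ for Pareto coverings.

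**Definition 1** *A set $Y\subseteq Z$ is an $\varepsilon$-covering if for every $v\in Z$ there is $y\in Y$ with $(1+\varepsilon)\varphi(y)\ge\varphi(v)$.*

Since $Z$ is compact, it is equivalent to require this only for non-dominated $v$.

### 2.2 COVERING BY CORNERS

Let $X=\{x\ge0: x\le\varphi(v)\text{ for some }v\in Z\}$. By the linearization [9]
$$L_k(v)=\max\{kt-\textstyle\sum_i b_i:\ b_i\ge0,\ b_i\ge t-v_i\},$$
$X$ is in both cases a projection of a polyhedron with a polynomial-size description. Delete the coordinates that vanish on $X$, and scale the others to have maximum 1. Then
$$X=\{x\ge0:\|x\|\le1\},\qquad \|x\|=\max_{a\in\mathcal A}a\cdot x,$$
where $\mathcal A$ is a finite set of nonnegative vectors. This set may be exponentially large, but each member has polynomial bit size [10, Theorem 10.2]. For $x\ge0$, the value $\|x\|$ is computable by linear programming, and $\max_i x_i\le\|x\|\le\sum_i x_i$.

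**Definition 2** *A* corner *is a vector $z\ge0$ with $\|z\|\le1+\varepsilon$. A vector $z$* covers *$x$ if $x\le z$. A set* misses *$x$ if none of its members covers $x$.*

OPT is the least number of corners covering $X$. To turn a corner $z$ into a non-dominated policy, maximize $\sum_i\varphi_i(v)$ subject to $v\in Z$ and $(1+\varepsilon)\varphi(v)\ge z$. Rounding the points of $X$ up to multiples of $\varepsilon/n$ shows that $\mathrm{OPT}\le(n/\varepsilon+2)^n$.

**Example 1** *Let $X=\{x\in\mathbb R_+^3:x_1+x_2+x_3\le1\}$ and $\varepsilon=1$. For every $t\in[1/2,2/3]$, the three cyclic shifts of $(1,t,1-t)$ cover $X$. Each corner constrains the next one around a cycle, so a greedy sweep has no natural starting point.*

Given a finite set of corners, pick one coordinate of each. Let $c_i$ be the largest value picked in coordinate $i$, or 0 if there is none. We call $c$ a *selection vector*. The set misses every $y>c$.

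**Proposition 1** *A finite set of corners misses a point of $X$ if and only if it has a selection vector with $\|c\|<1$.*

*Proof:* If $\|c\|<1$, then $c+t\mathbf 1$ is a missed point of $X$ for small $t>0$. Conversely, if $x\in X$ is missed, pick in each corner $z$ a coordinate with $z_i<x_i$. Then $(1+t)c\le x$ for small $t>0$. □

**Proposition 2** *Given $k$, one can compute an integer $N\ge2n/\varepsilon$, of bit size polynomial in $k$ and the input size, with the following property. If $\mathrm{OPT}\le k$, then $X$ is covered by $k$ corners whose coordinates have denominators at most $N$.*

*Proof:* Take a cover $z^1,\dots,z^k$. For each of its $n^k$ selections, fix $a\in\mathcal A$ with $a\cdot c\ge1$, and fix the corners attaining the maxima $c_i$. This gives a linear inequality in $(z^1,\dots,z^k)$ that implies $\|c\|\ge1$. Add the inequalities stating that each $z^j$ is a corner. We obtain a nonempty polytope in $\mathbb R^{nk}$, all of whose points are covers. Each inequality has polynomial size, hence so does each vertex [10, Theorem 10.2]. □

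Corners with denominators at most $N$ are called *short*. We write $\lceil x\rceil_N$ for componentwise upward rounding to such fractions. It is computable in polynomial time by continued fractions.

## 3 CONSTRUCTION OF NEAR-MINIMAL $\varepsilon$-COVERINGS

In this section $n$ is fixed and $r=\lfloor n/2\rfloor+1$.

### 3.1 GENERAL PROCEDURE

We reduce the covering of $X$ to the covering of finite samples, at the cost of a factor $r$.

**Definition 3** *A* finite routine of ratio $\alpha$ *receives $k$ and a finite set $E\subseteq X$. It either fails or returns at most $k'=\lfloor\alpha k\rfloor$ short corners covering $E$. It does not fail if $k\ge\mathrm{OPT}$. Its output is called a* draft.

A draft may leave thin parts of $X$ uncovered. We first compute many drafts such that no point is missed often, in the spirit of iterative reweighting [11].

**Proposition 3** *Let $1/\beta$ be a positive integer. Unless the routine fails, one can compute drafts $C_1,\dots,C_T$ such that every point of $X$ is missed by fewer than $\beta T$ of them. Counting each call to the routine as one step, the time is polynomial in the input size, $k'$ and $1/\beta$.*

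*Proof:* In round $t$, cut $\mathbb R_+^n$ into closed boxes by the hyperplanes $x_i=z_i$, for all corners $z$ of earlier drafts. There are at most $(Tk'+1)^n$ boxes. A box $K$ meets $X$ in positive volume exactly when its lowest point $c$ satisfies $\|c\|<1$.

For each such box, compute $u_i=\max\{x_i:x\in X\cap K\}$. The set $X\cap K$ lies in $[c,u]$ and contains $c$ and all the points $c+(u_i-c_i)e_i$. By convexity,
$$\mathrm{vol}(X\cap K)\ge\mathrm{vol}[c,u]/n!.$$
Place on $[c,u]$ a regular grid with $M=6\,n!\,nk'/\beta$ steps per side. Let $E$ consist of the grid points that lie in $X$, over all boxes, and let $C_t$ be a draft for $E$.

Suppose that $C_t$ misses $x\in X\cap K$. The grid point just below $x$ belongs to $E$, so some $z\in C_t$ covers it. Hence $z_i<x_i\le z_i+(u_i-c_i)/M$ for some $i$. The missed points thus lie in at most $nk'$ slabs, which occupy at most a fraction $\beta/6$ of $X\cap K$.

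Each earlier draft either covers or misses the whole interior of $K$. By induction, the points of $X$ missed by any $j$ prescribed drafts have volume at most $(\beta/6)^j$. Take $\beta T$ to be an integer. The points missed by at least $\beta T$ drafts then have volume at most
$$\binom T{\beta T}(\beta/6)^{\beta T}\le(e/6)^{\beta T}\le2^{-\beta T}.\tag{1}$$

Suppose that some $\beta T$ drafts miss a common point. By Proposition 1, their union has a selection vector $c$ with $\|c\|<1$. The coordinates of $c$ have denominators at most $N$. Hence $\|c\|\le1-2^{-\Lambda}$ for a polynomial bound $\Lambda$ independent of $T$. The cube $c+(0,2^{-\Lambda}/n]^n$ lies in $X$ and is missed by all these drafts. This contradicts (1) once $\beta T>n(\Lambda+\log_2n)$. □

The factor $n/2$ comes from the next proposition. Its pigeonhole step resembles Seidel's proof of the asymptotic upper bound theorem for polytopes [12].

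**Proposition 4** *If $1/\beta=rn(rk')^{n-1}$, then some $r$ of these drafts together cover $X$.*

*Proof:* Let $\Theta$ be the set of all coordinates occurring in the drafts. Given an index $i$ and values $d_j\in\Theta\cup\{-\infty\}$ for $j\ne i$, consider the set
$$\{y\in X: y_j>d_j\text{ for all }j\ne i\}.$$
If it is nonempty, fix in it a point $y(d,i)$ whose $i$th coordinate exceeds as many elements of $\Theta$ as possible.

Draw $r$ drafts independently and uniformly from the list. Call the $l$th one *bad* if it misses some $y(d,i)$ in which every $d_j$ is $-\infty$ or the $j$th coordinate of a corner of the other $r-1$ drafts. Conditionally on those drafts, there are at most $n(rk')^{n-1}$ such points. The $l$th draft is therefore bad with probability less than $1/r$. Fix an outcome with no bad draft.

Suppose that all $r$ drafts miss $x\in X$. Let $c^l_j$ be the largest $j$th coordinate in draft $l$ that is smaller than $x_j$, or $-\infty$ if there is none. Then draft $l$ misses every $y>c^l$.

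Assign each coordinate $j$ to a draft maximizing $c^l_j$. Since $2r>n$, some draft $l$ receives at most one coordinate. Call it $i$, choosing $i$ arbitrarily if there is none. For $j\ne i$, put $d_j=\max_{l'\ne l}c^{l'}_j$, so that $c^l_j\le d_j<x_j$.

Thus $y=y(d,i)$ exists, and $y_j>c^l_j$ for $j\ne i$. Moreover $y_i>c^l_i$, because $x$ was a candidate for $y(d,i)$ and $x_i>c^l_i$. So draft $l$ is bad, a contradiction. □

The procedure tries $k=1,2,\dots$ until Proposition 3 succeeds, which happens for some $k\le\mathrm{OPT}$. It then tests all $T^r$ unions of $r$ drafts. To test a union, form the boxes defined by its corners, and check that the interior of each box with $\|c\|<1$ is covered. This test is exact by Proposition 1. The output is an $\varepsilon$-covering of size at most $r\alpha\,\mathrm{OPT}$.

### 3.2 COVERING A FINITE SAMPLE

Call a corner a *candidate* if, for each $i$, its $i$th coordinate equals $\lceil x_i\rceil_N$ for some $x\in E$. There are at most $|E|^n$ candidates. If $k\ge\mathrm{OPT}$, then $k$ candidates cover $E$: lower each corner of Proposition 2 to the rounded componentwise maximum of the points of $E$ that it covers.

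*Proof of Theorem 1(a):* For fixed $\varepsilon$, the value of $k$ is bounded by a constant. Enumerating sets of at most $k$ candidates gives a polynomial routine with $\alpha=1$. □

*Proof of Theorem 1(b):* We use the standard passage from orthants to half-spaces (see [13]). Replace all coordinates by their integer ranks, giving equal ranks to equal values. Then $z$ covers $x$ if and only if $\sum_{i=1}^3 4^{x_i}4^{-z_i}\le3$. This is a half-space condition on the point $(4^{-z_i})_i$.

Mustafa and Ray [14] give a polynomial-time approximation scheme for choosing the fewest points of a finite subset of $\mathbb R^3$ that hit given half-spaces. It yields $\alpha=1+\delta/2$, and here $r=2$. □

Part (c) uses a further consequence of convexity.

**Proposition 5** *There is an efficiently computable partition of $X$ into classes such that each class is covered by one short corner, and each corner covers points of at most*
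$$D=\big((4n+1)(2+\log_2(1/\varepsilon))\big)^n$$
*classes.*

*Proof:* For $x\in X$, the number $\max\{t:\|x+te_i\|\le1+\varepsilon\}$ lies in $[\varepsilon,1+\varepsilon]$. Round it down to a number $\sigma_i$ of the form $\varepsilon2^j$. Put two points in the same class if they have the same $\sigma$ and the same integers $\lfloor2nx_i/\sigma_i\rfloor$.

By convexity, $x+\sigma/n$ is a corner. Since $N\ge2n/\varepsilon$, so is $\lceil x+\sigma/(2n)\rceil_N$, and this corner covers the class of $x$.

If a corner $z$ covers $x$, then $\|x+(z_i-x_i)e_i\|\le1+\varepsilon$, so $z_i-2\sigma_i<x_i\le z_i$. For each $\sigma$, this leaves at most $(4n+1)^n$ classes. □

*Proof of Theorem 1(c):* By linear programming, put nonnegative weights of total at most $k$ on the candidates, so that each point of $E$ is covered with weight at least 1. Fail if this is impossible.

For a class $\Gamma$ meeting $E$, let $W_\Gamma\ge1$ be the weight of the candidates covering some point of $\Gamma\cap E$. Then $\sum_\Gamma W_\Gamma\le Dk$. So at most $Dk$ classes meet $E$, and at most $k$ of them have $W_\Gamma>D$. Give each of the latter its own corner.

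For each remaining class and each $i$, consider the $i$th coordinates of the candidates counted in $W_\Gamma$. Choose at most $2nD+1$ of these values as thresholds, including the largest. By taking quantiles, we can ensure that the weight strictly between consecutive thresholds, or below the first, is at most $1/(2n)$. Round the points of $\Gamma\cap E$ up to the thresholds. Each rounded point is still covered with weight at least $1/2$.

There are at most $D'k$ rounded points in all, where $D'=D(2nD+1)^n$. By averaging, some candidate covers at least a fraction $1/(2k)$ of any set of them. After $\lceil2k\ln D'\rceil$ greedy choices at most $k$ remain, and we cover these individually. This gives $\alpha=2\ln D'+3=O(\log\log(4/\varepsilon))$. □

## 4 HARDNESS OF MINIMAL $\varepsilon$-COVERINGS

Fix $\varepsilon\le1/10$ and $\gamma$. All reductions are from the satisfiability of CNF formulas.

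### 4.1 ENCODING A FORMULA IN AN MOMDP

A *program* starts from rational points, its *leaves*, and builds polytopes by the operations $\mathrm{conv}(A\cup B)$ and $(A+B)/2$. Intermediate results may be reused. Affine images are obtained by transforming the leaves. Products are obtained from $A\times B=\frac12(2A\times\{0\}+\{0\}\times2B)$.

For sets $U,V$, let $\mathrm{cov}(U,V)$ be the least number of points of $V$ that cover $U$.

**Proposition 6** *From a program for $Y$ with leaves in $[1/4,2]^n$, one can build in polynomial time an MOMDP with $\mathrm{OPT}=\mathrm{cov}(Y,(1+\varepsilon)Y)$, for either kind of covering.*

*Proof:* The states are pairs of a program node and a time, starting at the output node. A convex hull is a choice between two actions, and an average is a fair coin. A leaf waits until time $T$, the length of the program. It then pays its vector and moves to an absorbing state with zero reward.

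By backward induction, every linear form has the same maximum on $Z$ as on $\gamma^TY$. Hence $Z=\gamma^TY$. Scaling coordinates does not affect coverings, which settles the Pareto case.

For the Lorenz case, first apply the linear map $v_1=16y_1$, $v_i=16^iy_i-16^{i-1}y_{i-1}$. On $[1/4,2]^n$ we have $0<v_{i-1}\le2\cdot16^{i-1}\le v_i$. Hence $L_i(v)=16^iy_i$. □

Appending coordinates equal to 1 does not change $\mathrm{cov}(Y,(1+\varepsilon)Y)$. Hardness for $n$ objectives therefore carries over to larger $n$.

The next proposition is a geometric form of the NP-hardness of positivity for ReLU networks with one input [15]. We prove the version that we need.

**Proposition 7** *From a formula, one can compute in polynomial time a rational $\eta\in(0,1]$ and programs for polygons $P,Q$, with leaves in $[0,1]^2$, such that:*

*(S) if the formula is satisfiable, there are $p^*\in P$ and $\lambda\in[2/5,3/5]$ with $\lambda(p^*_1-q_1)+(1-\lambda)(p^*_2-q_2)\ge\eta$ for all $q\in Q$;*

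*(U) otherwise, for every $p\in P$ there is $q\in Q$ with $q\ge p+\eta\mathbf 1$.*

*Proof:* Let the formula have $\nu$ variables. For $\lambda\in[0,1]$, put
$$t_0=\min(1,\max(0,5\lambda-2)),\qquad t_i=\min(2t_{i-1},2-2t_{i-1}).$$
Give variable $i$ the value $t_{i-1}-\frac12$, and give its negation the opposite value. Let $g(\lambda)$ be the minimum over clauses of the largest literal value, minus $2^{-\nu-2}$.

If the formula is unsatisfiable, then $g\le-2^{-\nu-2}$ everywhere. Given a satisfying assignment, put $t_\nu=1/2$. Let $t_{i-1}=1-t_i/2$ if variable $i$ is true, and $t_{i-1}=t_i/2$ otherwise. Every true literal has value at least $2^{-\nu-1}$, so $g((t_0+2)/5)\ge2^{-\nu-2}$.

Write $h_A(\lambda)=\max_{a\in A}(\lambda a_1+(1-\lambda)a_2)$. Single points give all affine functions, and the two program operations give maxima and averages. Suppose that $f=h_A-h_B$ and $f'=h_{A'}-h_{B'}$. With $O(1)$ more operations we can represent in the same way $-f$, $f/2$, $(f+f')/2$ and
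$$\frac{\max(f,f')}2=\max\Big(\frac{h_A+h_{B'}}2,\frac{h_{A'}+h_B}2\Big)-\frac{h_B+h_{B'}}2.$$
Thus $2^{-s}g=h_P-h_Q$, where $s$ and the program sizes are polynomial.

With $\eta=2^{-s-\nu-2}$, (S) follows directly and (U) follows from the minimax theorem. Finally, shrink and translate both programs together so that the leaves lie in $[0,1]^2$, and rescale $\eta$. □

### 4.2 THREE OBJECTIVES

We insert $P$ and $Q$ into a cycle like that of Example 1.

**Proposition 8** *For $n=3$, it is NP-hard to decide whether $\mathrm{OPT}\le3$.*

*Proof:* Shrink $P,Q$ into $[0,\theta]^2$, where $\theta=10^{-3}$, and let $\kappa=1/(1+\varepsilon)\ge10/11$. Represent the point $\mathbf 1+\varepsilon\xi$ by $\xi$. Multiplication by $1+\varepsilon$ then becomes $\xi\mapsto\mathbf 1+\xi/\kappa$. Put
$$v=(\tfrac32,-7,-7),\qquad e(q)=(q_2,\,2\theta+q_1,\,-7),\qquad a(p)=(\tfrac32,\,2\theta+p_1,\,p_2).$$
Let $\rho(\xi)=(\xi_3,\xi_1,\xi_2)$. Let $Y$ be the convex hull of $v$, $e(Q)$, $\kappa(a(P)-\mathbf 1)$ and their cyclic shifts. Proposition 6 applies, and all the points $\rho^ia(p)$ are available as corners. All coordinates in $Y$ are at most $3/2$.

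*Satisfiable case.* Take the three shifts of $a(p^*)$, and write $h=2\theta+p_1^*$ and $l=p_2^*<h$. A missed point $\xi\in Y$ satisfies "$\xi_i>h$ or $\xi_{i+1}>l$" for each $i$ modulo 3.

If no coordinate exceeds $h$, then all coordinates are positive. This is impossible, since every generator of $Y$ has negative coordinate sum. If $\xi_i>h$, the condition for $i+1$ gives $\xi_{i+1}>h$ or $\xi_{i-1}>l$. Up to a shift, we therefore have $\xi_1>l$ and $\xi_2>h$.

But the form $\lambda\xi_2+(1-\lambda)\xi_1$ is at most $\lambda h+(1-\lambda)l$ on $Y$. On $e(Q)$ this follows from (S). On every other generator the form is negative, because $\lambda\in[2/5,3/5]$. So no point is missed.

*Unsatisfiable case.* Consider a corner $\mathbf 1+y/\kappa$, with $y\in Y$, that covers $v$. Then $y_1\ge\kappa/2$. Write $y$ as a convex combination with weight $\omega$ on $v$, some weight on a point $y^\circ=\kappa(a(p)-\mathbf 1)$, and weight $\omega'$ on the other generators. The latter have first coordinate at most $3\theta$. Hence
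$$\omega(3/2-\kappa/2)\ge\omega'(\kappa/2-3\theta),$$
which gives $\omega'\le7\omega/3$. For $j=2,3$ we obtain $y_j-y^\circ_j\le-6\omega+\frac52\omega'\le0$. So every point of $Y$ covered by this corner is covered by $a(p)$. In particular, the corner covers no other shift of $v$.

A cover of size three may thus be taken to be $a(p),\rho a(p'),\rho^2a(p'')$. By symmetry, assume $p_2\ge p'_2$. By (U), choose $q\in Q$ with $q>p$. Then $e(q)$ exceeds the first and third corners in coordinate 2, and the second corner in coordinate 1. Hence $\mathrm{OPT}\ge4$. □

### 4.3 MANY OBJECTIVES

Let $\ell(m)\le m^2$ be the least length of a word over $[m]$ that contains every permutation of $[m]$ as a subsequence. Kleitman and Kwiatkowski [16] proved that $\ell(m)\ge m^2-O_\delta(m^{7/4+\delta})$ for every $\delta>0$.

We build an instance with about $2m$ coordinates and $m$ main kinds of covering points, called letters. If the formula is satisfiable, each letter is needed once. Otherwise the letters must spell such a word. Two further steps then turn this instance into an MOMDP, using only $o(m)$ more coordinates.

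**Step 1: letters.** Let $m$ be a large constant, $w=\lceil m^{3/4}\rceil$ and $H=\lceil(m!)^{1/w}\rceil$. Give each permutation $\pi$ a distinct label $(h_1(\pi),\dots,h_w(\pi))\in[H]^w$. We use $m$ *letter pairs* and $w$ *label pairs* of coordinates.

Let $U_\pi$ be the set of points such that:

- letter pair $\pi(i)$ equals $(q^i_1,q^{i-1}_2)$, where $q^1,\dots,q^{m-1}$ range over $Q$ and $q^0_2=q^m_1=-1$;
- label pair $j$ equals $(h_j(\pi),-h_j(\pi)^2)$.

Put $U=\mathrm{conv}\bigcup_\pi U_\pi$ and $\theta=\eta/(6wH)$. Define $t=m+wH$ convex sets $V_\tau$, indexed by *types* $\tau$:

- for a *letter type* $a\in[m]$, letter pair $a$ ranges over $P$;
- for an *auxiliary type* $(j,h)\in[w]\times[H]$, label pair $j$ equals $(h+1-\theta,-h^2-\theta)$.

In both cases all other coordinates equal $H$. The auxiliary types serve to cover mixtures of different permutations.

**Proposition 9** *If the formula is satisfiable, $U$ is covered by one point from each $V_\tau$. Otherwise, every finite cover of $U$ by points of the sets $V_\tau+\frac\theta2\mathbf 1$ contains at least $\ell(m)$ points of letter type.*

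*Proof:* In the satisfiable case, use $p^*$ for every letter. Let $x=\sum_\pi\omega_\pi x^\pi$, with $x^\pi\in U_\pi$, be a point of $U$ missed by all the auxiliary points. Regard $\pi$ as random with law $\omega$.

For each $j$, choose $h\in[H]$ with $h-\theta<\mathbb E\,h_j\le h+1-\theta$. Since the point of type $(j,h)$ misses $x$, we have $\mathbb E\,h_j^2<h^2+\theta$. Hence
$$\Pr(h_j\ne h)\le\mathbb E(h_j-h)^2<(2h+1)\theta\le3H\theta.$$
So a single $\pi$ has weight at least $1-\eta/2$, and the letter coordinates of $x$ are within $\eta$ of those of $x^\pi$.

Let $q^1,\dots,q^{m-1}$ define $x^\pi$. Take the first $i\in[m]$ with $q^i_1\le p^*_1-\eta$; the index $m$ qualifies. Then $q^{i-1}_2\le p^*_2-\eta$, by (S) if $i>1$ and by definition if $i=1$. So the point of letter $\pi(i)$ covers $x$.

In the unsatisfiable case, a shifted auxiliary point covers nothing in any $U_\pi$, since this would require both $h_j(\pi)\le h$ and $h_j(\pi)>h$. Consider the points of letter type. Raise their parameters $p^1,\dots,p^S$ to Pareto-optimal points of $P$. Order them so that $p_1^s$ is nonincreasing and $p^s_2$ is nondecreasing. Their letters form a word.

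Suppose that $\pi$ is not a subsequence of this word. Put $s_0=0$. For $1\le i<m$, let $s_i$ be the first position after $s_{i-1}$ carrying $\pi(i)$, or $S$ if there is none. Put $s_m=S+1$. Then, for every $i$, the letter $\pi(i)$ does not occur strictly between $s_{i-1}$ and $s_i$.

By (U), choose $q^i\ge p^{s_i}+\eta\mathbf 1$ for $1\le i<m$. These choices define a point of $U_\pi$. Since $\theta/2<\eta$, a point with letter $\pi(i)$ at position $s$ can cover it only if $s_{i-1}<s<s_i$. So it is missed, a contradiction. Hence $S\ge\ell(m)$. □

**Step 2: making mixtures of types useless.** An MOMDP also offers convex combinations of different types. We replicate the instance so that such a combination serves very few copies.

Let $b=\lceil\log_2t\rceil$, $c=4b+1$ and $B=\max(wH,m^2)$. An *address* is a string $f\in[B]^c$. Split its positions into $b$ groups of four and one extra position.

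Give each type a distinct $b$-bit name. Let $S_\tau$ contain the first two or the last two positions of each group, according to the corresponding bit of $\tau$. For letter types, also include the extra position. Then $|S_\tau|=2b+1$ for letter types and $|S_\tau|=2b$ for auxiliary types. Moreover $|S_\tau\cup S_{\tau'}|\ge2b+2$ whenever $\tau\ne\tau'$.

Put $G=\lceil4(H^2+1)tB^{2c}/\theta\rceil$. Let $g(f)\in\mathbb R^{2c}$ have $i$th pair $(-G^{f_i},-G^{-f_i})$. Let $g_\tau(f)$ equal $B^{-c}g(f)$ on the pairs in $S_\tau$, and zero elsewhere. Define
$$U'=U\times\mathrm{conv}\{g(f):f\in[B]^c\},\qquad V'=\mathrm{conv}\bigcup_{\tau,f}\big(V_\tau\times\{g_\tau(f)\}\big).$$

**Proposition 10** *If the formula is satisfiable, $\mathrm{cov}(U',V')\le(m+1)B^{2b+1}$. Otherwise, $\mathrm{cov}(U',V')\ge\ell(m)B^{2b+1}$.*

*Proof:* A convex combination of the vectors $g(f)$ gives weight at least $B^{-c}$ to some $f$. All entries are negative, so the combination is at most $B^{-c}g(f)\le g_\tau(f)$ for every $\tau$. In the satisfiable case, it therefore suffices to pair each point of Proposition 9 with all the distinct vectors $g_\tau(f)$ of its type. This uses $mB^{2b+1}+wHB^{2b}\le(m+1)B^{2b+1}$ points.

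In the unsatisfiable case, write each point $z$ of a cover as a convex combination over the pieces $V_\tau\times\{g_\tau(f')\}$. There are at most $tB^c$ pieces. Call a piece *heavy* if its weight exceeds $B^c/G$. The other pieces have total weight at most $\theta/(4(H^2+1))$, so a heavy piece exists.

Say that $z$ *reaches* $f$ if its last $2c$ coordinates dominate $g(f)$. Suppose that it does, and that a piece of weight $\omega$ has $f'_i\ne f_i$ for some $i\in S_\tau$. One of the two coordinates of pair $i$ then gives $\omega B^{-c}G\le1$. Hence every heavy piece agrees with $f$ on $S_\tau$.

If $z$ has heavy pieces of two different types, call it *mixed*. It reaches at most $B^{c-2b-2}$ addresses.

Otherwise all heavy pieces have the same type $\tau$. All coordinates in the sets $V_{\tau'}$ have absolute value at most $H^2+1$. So the first part of $z$ is dominated by a point of $V_\tau+\frac\theta2\mathbf 1$. If $\tau$ is a letter type, $z$ reaches at most $B^{c-2b-1}$ addresses.

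Apply Proposition 9 to each copy $U\times\{g(f)\}$. Every address is reached by a mixed point, or by at least $\ell(m)$ unmixed points of letter type. If there are $N_1$ mixed points and $N_2$ unmixed points of letter type, summing over addresses gives
$$\ell(m)B^c\le\ell(m)N_1B^{c-2b-2}+N_2B^{c-2b-1}\le(N_1+N_2)B^{c-2b-1},$$
where we used $\ell(m)\le B$. □

**Step 3: a single feasible set.** It remains to merge $U'$ and $V'$. Let $d=\lceil\log_2(m^2B^{2b+1})\rceil$. For $s\in\{0,1\}^d$, let $o(s)\in\mathbb R^{2d}$ have $i$th pair $(1,\frac12)$ or $(\frac12,1)$, according to $s_i$.

Choose $\mu>0$ so that the leaves of $\mu U'$ and $\mu V'$ have all coordinates in $[-\varepsilon/3,\varepsilon/3]$. Let $Y$ be the convex hull of the sets
$$\{o(s)\}\times(\mathbf 1+\mu U')\quad(s\in\{0,1\}^d)\qquad\text{and}\qquad\frac1{1+\varepsilon}\big(\{\mathbf 1\}\times(\mathbf 1+\mu V')\big).$$
Its leaves have coordinates in $[1/4,2]$.

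**Proposition 11** $\min\{2^d,\mathrm{cov}(U',V')\}\le\mathrm{cov}(Y,(1+\varepsilon)Y)\le\mathrm{cov}(U',V')$.

*Proof:* Since $(1+\varepsilon/3)/(1+\varepsilon)\le1-\varepsilon/3$, every point of $Y$ is dominated by $(\mathbf 1,\mathbf 1+\mu u)$ for some $u\in U'$. The points $(\mathbf 1,\mathbf 1+\mu z)$ with $z\in V'$ belong to $(1+\varepsilon)Y$. This proves the upper bound.

Any other point of $(1+\varepsilon)Y$ puts some weight $\omega>0$ on the sets indexed by $s$. Each of its first $d$ pairs then sums to
$$2(1-\omega)+\tfrac32(1+\varepsilon)\omega<2.$$
So it dominates $o(s)$ for at most one $s$. If a cover has fewer than $2^d$ points, some set $\{o(s)\}\times(\mathbf 1+\mu U')$ is therefore covered by points $(\mathbf 1,\mathbf 1+\mu z)$ alone. The corresponding $z\in V'$ cover $U'$. □

*Proof of Theorem 2:* Proposition 8 gives the last assertion and the factor $4/3$.

For fixed $m$, the construction above involves a constant number of sets, and all numbers have polynomial bit size. So $Y$ has a program computable in polynomial time. By Propositions 6, 10 and 11, it is NP-hard to distinguish
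$$\mathrm{OPT}\le(m+1)B^{2b+1}\qquad\text{from}\qquad\mathrm{OPT}\ge\ell(m)B^{2b+1}.$$
By [16], the ratio $\ell(m)/(m+1)$ is at least $m-O(m^{4/5})$.

Both $b$ and $\log B$ are $O(m^{1/4}\log m)$, so $d=O(m^{1/2}\log^2m)$. The number of objectives is therefore
$$2m+2w+2c+2d=2m+O(m^{3/4}).$$
For large $n$, choose $m=n/2-O(n^{3/4})$ so that this number is at most $n$, and append constant coordinates. The remaining values of $n$ are handled by increasing $C$. □

## 5 CONCLUSION

For randomized policies, minimal coverings become NP-hard as soon as there are three objectives. For a fixed tolerance $\varepsilon\le1/10$, the best polynomial-time ratio is $(\frac12+o(1))n$ unless P = NP, for Lorenz and Pareto dominance alike.

This factor is the cost of meeting the tolerance exactly. For fixed $\varepsilon'>\varepsilon$, exhaustive search over corners on a grid of step $(\varepsilon'-\varepsilon)/n$ finds an $\varepsilon'$-covering with at most OPT policies.

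The procedures given here establish complexity bounds and have not been implemented. Their running times have large exponents, and in Theorem 1(a) the exponent depends on $\varepsilon$. Two questions remain open: the exact threshold for three objectives, which lies between $4/3$ and $2$, and whether a ratio independent of $\varepsilon$ is achievable for every fixed $n$ in time polynomial in $1/\varepsilon$.
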